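# The pairs of convex sets on which every bounded concave-convex game has a value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the pairs of nonempty convex sets $(X,Y)$ such that every bounded concave-convex mapping on $X\times Y$ has a value. No topology on the sets and no regularity of the mapping are assumed. One set must satisfy an intersection property for decreasing sequences of convex subsets, and the other must satisfy it for families indexed by the faces generated by the points of the first. We also give a sufficient condition for certain unbounded payoffs, which contains the theorem of Perchet and Vigeral. Examples show that a value may be guaranteed although neither set guarantees it alone, and that for one explicit pair the question is independent of ZFC.

## Introduction

The minmax theorems of Fan [5] and Sion [12] rest on compactness and semicontinuity. Perchet and Vigeral [10] removed both: a concave-convex mapping $f$ on $X\times Y$ has a value if $X$ is bounded and finite dimensional and $f(x,\cdot)$ is lower bounded at some relative interior point $x$. They also gave two pairs of sets carrying bounded games without a value. Other works characterize weak compactness through bilinear games against a varying opponent (Simons [11]), or give criteria for one given payoff (Greco [7] for the scalar product, Bachir [1] for more general mappings).

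In this note both sets are fixed and arbitrary. Call $(X,Y)$ *determined* if every bounded mapping $f:X\times Y\to\mathbb R$, concave in $x$ and convex in $y$, satisfies $\underline v=\overline v$, where
$$\underline v=\sup_{x\in X}\inf_{y\in Y}f(x,y),\qquad \overline v=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$
We find all determined pairs. The criterion is then made explicit for large classes of subsets of Banach spaces (Corollaries 4 and 5), and unbounded payoffs are considered in Theorem 6.

For $x,x'\in X$, write $x'\preceq x$ if $x\in ax'+(1-a)X$ for some $a\in(0,1]$, that is, if $x'$ lies in the face generated by $x$. This preorder is directed, since two points precede their midpoint. A greatest element is called a *core point*. In finite dimension the core points form the relative interior, but in general there may be none.

Given a directed set $D$, say that $X$ is *Dini along* $D$ if
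$$\bigcap_{i\in D}\big(aC_i+(1-a)X\big)\neq\emptyset\tag{1}$$
for every $a\in(0,1)$ and every nonincreasing family $(C_i)_{i\in D}$ of nonempty convex subsets of $X$. For $D=\mathbb N=\{1,2,\dots\}$, this is an approximate and purely algebraic analogue of Šmulian's criterion for weak compactness. When $D$ is a convex set, it is always directed by $\preceq$.

**Theorem 1.** *Let $X$ and $Y$ be nonempty convex subsets of real vector spaces. Then $(X,Y)$ is determined if and only if, possibly after exchanging $X$ and $Y$,*

- *$X$ is Dini along $\mathbb N$,*
- *$Y$ is Dini along $X$.*

**Remark 2.** *The second condition is automatic if $X$ has a core point. The first holds if $X$ is bounded and finite dimensional. Indeed, the closures of the sets $C_n$ then have a common point $w$. If $x_0$ is in the relative interior and $s\in C_n$ is close enough to $w$, then*
$$aw+(1-a)x_0=as+(1-a)\Big(x_0+\frac{a}{1-a}(w-s)\Big)\in aC_n+(1-a)X.\tag{2}$$

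*Proof of Theorem 1.* We identify $X$ with $X\times\{1\}$ and write $p\ge q$ when $p-q$ belongs to the convex cone $\mathbb R_+X$. Thus, for $x,s\in X$ and $a\in[0,1]$, the relation $x\ge as$ means that $x\in as+(1-a)X$.

Let $E_X$ be the span of $X-X$, with the Minkowski functional of $X-X$ as seminorm. Let $d\le1$ be the induced pseudometric on $X$. The definitions give
$$x\ge as\ \Rightarrow\ d(x,s)\le1-a,\qquad\quad d(x,s)<t\ \Rightarrow\ x+tu\ge s\ \text{ for some }u\in X.\tag{3}$$
If $C\subset X$ is nonempty and convex, then $d(\cdot,C)$ is convex and $1$-Lipschitz. Moreover
$$\gamma_C(x)=\sup\{a\in[0,1]:\ x\ge as\text{ for some }s\in C\}$$
is concave, as one sees by averaging the defining inequalities, and equals $1$ on $C$. The same notation is used for other convex sets.

**Step 1. Consequences of the first condition.** Consider the following properties.

(R) For every nonincreasing sequence $(C_n)$ of nonempty convex subsets of $X$, one has $\inf_{x\in X}\sup_n d(x,C_n)=0$.

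(S) There is $\delta>0$ such that, for every sequence $(x_k)$ in $X$, some $x\in X$ satisfies $x\ge\delta\sum_{k\le n}2^{-k}x_k$ for all $n$.

Both hold if $X$ is Dini along $\mathbb N$. Property (R) follows from (3), and (S) follows from (1) applied to $C_n=\sum_{k\le n}2^{-k}x_k+2^{-n}X$. Under (S), every countable subset of $X$ has an upper bound for $\preceq$.

*Claim A. Assume (R). Let $\mathcal C$ be a downward directed family of nonempty convex subsets of $X$, and let $\eta>0$. Then some $x\in X$ satisfies $d(x,C)<\eta$ for all $C\in\mathcal C$.*

We use separated convex hulls, in the manner of James [8]. Suppose the claim fails. Any polytope in $X$ has a finite $\eta/2$-net, so by directedness it is at distance at least $\eta/2$ from some member of $\mathcal C$. We can therefore choose inductively $C_1\supset C_2\supset\cdots$ in $\mathcal C$ and $s_n\in C_n$ with
$$d\big(\operatorname{conv}\{s_1,\dots,s_n\},C_{n+1}\big)\ge\eta/2.$$
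By (R), some $x$ is at distance less than $\eta/4$ from every $T_n=\operatorname{conv}\{s_k:k\ge n\}$. Using $T_1$, we find $n$ such that $d(x,\operatorname{conv}\{s_1,\dots,s_n\})<\eta/4$. Since $T_{n+1}\subset C_{n+1}$, this is a contradiction.

*Claim B. Assume (S). Let $C\subset X$, and let $e_n\in X$ satisfy $d(e_n,C)<4^{-n}$ for all $n$. Then there is $x\in X$ such that, for every $t>0$, one has $e_n+tx\ge s$ for some $n$ and some $s\in C$.*

By (3), $e_n+4^{-n}u_n\ge s_n$ for some $u_n\in X$ and $s_n\in C$. By (S), some $x$ satisfies $x\ge\delta2^{-n}u_n$ for all $n$. Given $t$, any $n$ with $t\delta2^{-n}\ge4^{-n}$ will do.

**Step 2. Choosing one direction against all opponents.** Let $f:X\times Y\to\mathbb R$ be concave-convex, not necessarily bounded. Fix $z\in X$ and put
$$h(x,y)=\lim_{t\downarrow0}f\big((1-t)z+tx,y\big).\tag{4}$$
By concavity, this limit exists and is finite.

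*Claim C. Let $c\in\mathbb R$. Then $\underline v\ge c$ provided that*

- *for every $y$ there is $x$ with $h(x,y)\ge c$,*
- *$f(x,\cdot)$ is lower bounded for all $x$ in a cofinal subset of $(X,\preceq)$,*
- *either $X$ has a core point, or $f$ is upper bounded and $Y$ is Dini along $X$.*

The mapping $h$ is convex in $y$. It is also nondecreasing in $x$ for $\preceq$. Indeed, let $x=bx'+(1-b)w$ with $b\in(0,1]$ and $w\in X$. Setting $r=t(1-b)$ and $\tau=tb/(1-r)$, concavity gives
$$f\big((1-t)z+tx,y\big)\ge(1-r)f\big((1-\tau)z+\tau x',y\big)+rf(w,y),$$
and $h(x,y)\ge h(x',y)$ follows as $t\downarrow0$.

Fix $c'<c$. We show that some $\bar x$ satisfies $h(\bar x,\cdot)\ge c'$ on $Y$. A core point has this property, so assume that $f\le M$ and that $Y$ is Dini along $X$. The sets $C_x=\{y:h(x,y)<c'\}$ are convex and nonincreasing in $x$. Suppose that none is empty, and choose $a\in(0,1)$ with $ac'+(1-a)M<c$. A point $y$ belonging to every $aC_x+(1-a)Y$ then satisfies $h(x,y)<c$ for all $x$, contrary to the first assumption.

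By monotonicity, we may enlarge $\bar x$ so that $m=\inf_y f(\bar x,y)$ is finite. Concavity along the segment from $z$ to $\bar x$ yields, for all $y$ and all $t\in(0,1)$,
$$f\big((1-t)z+t\bar x,y\big)\ge(1-t)h(\bar x,y)+tf(\bar x,y)\ge(1-t)c'+tm.$$
Letting $t\downarrow0$ and $c'\uparrow c$ proves the claim.

**Step 3. The conditions are sufficient.** Determinacy is symmetric in $X$ and $Y$, so assume the conditions as displayed. Let $f$ be concave-convex and let $c<\overline v$ be real. For a nonempty finite set $T\subset Y$, define
$$N_T=\{x\in X:\ f(x,y)>c\text{ for all }y\in T\}.\tag{5}$$
These sets are convex and downward directed. If $N_T$ were empty, the theorem of the alternative for finitely many concave functions [6] would give a probability $q$ on $T$ with $\sum_yq_yf(\cdot,y)\le c$ on $X$. Then $f(\cdot,\sum_yq_yy)\le c$, contradicting $c<\overline v$. So each $N_T$ is nonempty, whether or not $f$ is bounded.

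Now let $f$ be bounded, say $0\le f\le1$, and fix $a\in(0,1)$. The sets
$$G_n=\{x\in X:\ d(x,N_T)<4^{-n}\text{ for all }T\}$$
are convex and nonincreasing, and they are nonempty by Claim A. Hence there are $z\in X$ and $e_n\in G_n$ with $z\ge ae_n$ for all $n$. Define $h$ by (4) with this $z$.

Given $y$, let $x$ be provided by Claim B for $C=N_{\{y\}}$. For every $t>0$ there is $s\in N_{\{y\}}$ with $z+atx\ge as$. Since $f\ge0$,
$$f\Big(\frac{z+atx}{1+at},y\Big)\ge\frac{ac}{1+at}.$$
Thus $h(x,y)\ge ac$, and Claim C gives $\underline v\ge ac$. Letting $a\uparrow1$ and $c\uparrow\overline v$ shows that the game has a value.

**Step 4. In a determined pair, each set is Dini along the other.** Suppose that a family $(C_x)_{x\in X}$ and a number $a$ show that $Y$ is not Dini along $X$. Put $f(x,y)=-\gamma_{C_x}(y)$. This mapping is bounded and convex in $y$. It is nondecreasing in $x$, hence concave in $x$, because both endpoints of a segment precede its other points.

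We have $\inf_yf(x,y)=-1$ for every $x$. On the other hand, each $y$ lies outside some $aC_x+(1-a)Y$, and then $f(x,y)\ge-a$. So $\underline v=-1<-a\le\overline v$.

**Step 5. Sets that are not Dini along $\mathbb N$.** If $X$ is such a set, we construct uniformly bounded concave functions $g_n:X\to\mathbb R$ and points $x_k\in X$ such that
$$\begin{gathered}\text{for every }x\in X\text{ there is }n\text{ with }g_n(x)\le\tfrac15,\\ g_n(x_k)\ge1\ \text{ if }n\le k,\qquad g_n(x_k)\ge-\tfrac15\ \text{ if }n>k.\end{gathered}\tag{6}$$

Suppose first that (R) fails for a sequence $(C_n)$. The function $\varphi=\sup_nd(\cdot,C_n)$ is then $1$-Lipschitz and bounded away from $0$. The numbers $\inf_{C_n}\varphi$ increase to some $\rho\in(0,1]$. Deleting finitely many sets does not change $\varphi$, so we may assume that $r:=\inf_{C_1}\varphi>5\rho/6$. Choose $x_k\in C_k$ with $\varphi(x_k)<6r/5$, and let
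$$g_n(x)=1-\frac{d(x,C_1)+d(x,C_n)}{r}.$$
Since $\varphi(x)\ge r-d(x,C_1)$, we have $\lim_ng_n(x)\le0$. The rest of (6) follows from $g_n(x_k)=1-d(x_k,C_n)/r$.

Suppose next that (R) holds. Let $(C_n)$ and $a$ violate (1). Choose $\eta>0$ with $a(1+5\eta)\le1$, and then $e\in X$ with $d(e,C_n)<\eta$ for all $n$. The sets
$$U_n=\{u\in X:\ e+\eta u\ge s\text{ for some }s\in C_n\}$$
are convex and nonincreasing, and they are nonempty by (3). Take $g_n=\gamma_{U_n}$ and $x_k\in U_k$. The second line of (6) is clear. If some $x$ satisfied $g_n(x)>1/5$ for all $n$, we would have $5x\ge u_n$ with $u_n\in U_n$, hence $e+5\eta x\ge s_n$ with $s_n\in C_n$. The point $(e+5\eta x)/(1+5\eta)$ would then belong to every $aC_n+(1-a)X$, a contradiction.

**Step 6. In a determined pair, one set is Dini along $\mathbb N$.** Suppose that neither is. Let $(g_n,x_k)$ and $(g'_n,y_k)$ satisfy (6) on $X$ and on $Y$ respectively. We transfer to $X\times Y$, by a sup-inf convolution, the classical game in which the larger integer wins (see Wald [13]).

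For finitely supported probabilities $p,q$ on $\mathbb N$, put $\bar p_n=\sum_{k\ge n}p_k$, define $\bar q_n$ likewise, and let
$$P(p,q)=\sum_{k>m}p_kq_m,\qquad A(x,p)=\sup_n\big(\bar p_n-g_n(x)\big),\qquad B(y,q)=\sup_n\big(\bar q_n-g'_n(y)\big).$$
The functions $A$ and $B$ are bounded and jointly convex. Define the bounded mapping
$$f(x,y)=\sup_p\inf_q\big[P(p,q)-A(x,p)+B(y,q)\big].\tag{7}$$
For fixed $y$, the infimum is jointly concave in $(x,p)$, so $f$ is concave in $x$. For fixed $(x,p)$, the bracket is jointly convex in $(y,q)$. Its infimum over $q$ is therefore convex in $y$, and so is $f$.

Given $x$, choose $n$ with $g_n(x)\le1/5$ and let $q$ be the Dirac mass at $n$. Then $B(y_n,q)\le1/5$ by (6), and $P(p,q)\le\bar p_n\le A(x,p)+1/5$ for all $p$. Hence $f(x,y_n)\le2/5$.

Given $y$, choose $n$ with $g'_n(y)\le1/5$ and let $p$ be the Dirac mass at $n$. Then $A(x_n,p)\le1/5$, and $P(p,q)=1-\bar q_n\ge4/5-B(y,q)$ for all $q$. Hence $f(x_n,y)\ge3/5$.

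Thus $\underline v\le2/5<3/5\le\overline v$. Together with Step 4, this proves necessity. □

The first condition of Theorem 1 can be expressed in familiar terms.

**Proposition 3.** *A nonempty convex set $X$ is Dini along $\mathbb N$ if and only if it satisfies (S) and the Hausdorff completion $\widehat E$ of $E_X$ is reflexive.*

*Proof.* Fix $x_0\in X$ and let $j(x)$ be the image of $x-x_0$ in $\widehat E$.

For necessity, by Step 1 it suffices to show that (R) implies reflexivity. Let $\xi\in\widehat E^{**}$ be in the weak\* closure of $j(X)$. Apply Claim A to the sets $j^{-1}(W)$, where $W$ ranges over the convex weak\* neighborhoods of $\xi$. For each $\eta>0$ we obtain $x$ with $\|\xi-j(x)\|\le\eta$, so $\xi\in\widehat E$. The bounded set $j(X)$ is therefore relatively weakly compact. So is $j(X)-j(X)$, which is dense in the unit ball. Hence $\widehat E$ is reflexive.

Conversely, let $(C_n)$ be a nonincreasing sequence of nonempty convex subsets of $X$. By reflexivity, the closures of the sets $j(C_n)$ have a common point. Given $\eta>0$, we can thus choose $s_n\in C_n$ with $d(s_n,s_{n+1})<\eta2^{-n}$, and then $u_n\in X$ with $s_n+\eta2^{-n}u_n\ge s_{n+1}$. Property (S), applied to $(u_n)$, gives $x$ such that $s_1+(\eta/\delta)x\ge s_n$ for all $n$. This is (1) with $a=(1+\eta/\delta)^{-1}$. □

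Let $K$ be a nonempty closed bounded convex subset of a Banach space. It is stable under countable convex combinations, so it satisfies (S) with $\delta=1$. Moreover $E_K$ is complete: if $v_k\in t_k(K-K)$ with $t_k>0$ and $\sum t_k<\infty$, then $\sum v_k$ converges in the ambient space, and its tail from $n$ lies in $(\sum_{k\ge n}t_k)(K-K)$. Convergence in $E_K$ implies convergence in the ambient norm, so $(K,d)$ is complete too.

**Corollary 4.** *Let $X$ and $Y$ be nonempty closed bounded convex subsets of Banach spaces. Then $(X,Y)$ is determined if and only if, possibly after exchanging $X$ and $Y$,*

*(i) $E_X$ is reflexive,*

*(ii) every nonincreasing family $(C_x)_{x\in X}$ of nonempty $d$-closed convex subsets of $Y$ has a common point,*

*(iii) for all maps $\alpha:Y\to X$ and $\beta:X\to Y$, there is $(x,y)$ with $\alpha(y)\preceq x$ and $\beta(x)\preceq y$.*

*In particular, if $E_X$ and $E_Y$ are both reflexive, determinacy is equivalent to the order property (iii).*

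*Proof.* By Theorem 1 and Proposition 3, we must show that $Y$ is Dini along $X$ if and only if (ii) and (iii) hold. The last assertion then follows from weak compactness in $E_Y$.

Assume that $Y$ is Dini along $X$, and let $(C_x)$ be as in (ii). By (3), some $e_1\in Y$ is at distance less than $1/2$ from every $C_x$. Intersect the sets with the open ball of center $e_1$ and radius $1/2$, and repeat with radii $1/4,1/8,\dots$ The centers form a Cauchy sequence, whose limit belongs to every $C_x$.

Suppose now that $\alpha$ and $\beta$ violate (iii), and put
$$C_x=\{y\in Y:\ \text{no }y'\succeq y\text{ satisfies }\alpha(y')\preceq x\}.$$
This set contains $\beta(x)$ and is nonincreasing in $x$. It is upward closed for $\preceq$, so it is convex and contains $aC_x+(1-a)Y$ for every $a\in(0,1)$. Since $y\notin C_{\alpha(y)}$ for all $y$, this contradicts (1).

Conversely, assume (ii) and (iii). Let $(C_x)$ be a nonincreasing family of nonempty convex subsets of $Y$. By (ii), some $w\in Y$ satisfies $d(w,C_x)=0$ for all $x$. Claim B gives $\beta(x)\in Y$ such that, for each $t>0$, one has $w+t\beta(x)\ge s$ for some $s\in C_x$.

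There is $y$ for which $\{x:\beta(x)\preceq y\}$ is cofinal. Otherwise we could choose, for each $y$, a point $\alpha(y)$ preceding no element of that set, against (iii). For $x$ in this cofinal set, $y\ge b\beta(x)$ for some $b>0$. Hence $aw+(1-a)y\in aC_x+(1-a)Y$ for every $a\in(0,1)$. By cofinality, this holds for all $x$. □

A Banach space has Corson's *property (C)* [4] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Every separable space has it, by the Lindelöf property.

**Corollary 5.** *Let $X$ be any nonempty convex set, and let $Y$ be a convex set with nonempty interior in a Banach space with property (C). Then $(X,Y)$ is determined if and only if $X$ or $Y$ is Dini along $\mathbb N$.*

*Proof.* Necessity is part of Theorem 1. Interior points of $Y$ are core points, which settles the case where $Y$ is Dini along $\mathbb N$.

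If $X$ is Dini along $\mathbb N$, its countable subsets have upper bounds. So, for any nonincreasing family $(C_x)_{x\in X}$ of nonempty convex subsets of $Y$, property (C) gives a point $w$ common to their closures. The computation (2), with an interior point of $Y$, shows that $Y$ is Dini along $X$. □

Combining Claim C with the idea of shrinking the strategy set, taken from [10], we can also treat unbounded payoffs.

**Theorem 6.** *Let $K$ be a closed bounded convex subset of a Banach space, with $E_K$ reflexive. Let $X\subset K$ and $Y$ be nonempty convex sets, let $x_0\in X$, and let $f:X\times Y\to\mathbb R$ be concave-convex. Assume that*

- *for each $a\in(0,1)$, the set $K_a=aK+(1-a)x_0$ is contained in $X$, and each $f(\cdot,y)$ is lower bounded on $K_a$,*
- *$f(x,\cdot)$ is lower bounded for $x=x_0$ and for all $x$ in a cofinal subset of $X$,*
- *either $X$ has a core point, or $f$ is upper bounded and $Y$ is Dini along $X$.*

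*Then $\underline v=\overline v$.*

The theorem of [10] is the case where $X$ is bounded and finite dimensional, $K=\overline X$, and $x_0$ is in the relative interior. Indeed, $\{x_0\}$ is then cofinal, and $K_a$ is a compact subset of the relative interior, on which each $f(\cdot,y)$ is continuous.

*Proof.* Fix a real $c<\overline v$ and $a\in(0,1)$. Put $\sigma(x)=ax+(1-a)x_0$ and $m=\inf_yf(x_0,y)$. The set $K-x_0$ is weakly compact in $E_K$, so the $d$-closures in $K$ of the sets (5) have a common point $e$. Define $h$ by (4) with $z=\sigma(e)$.

Fix $y$ and apply Claim B in $K$, with $e_n=e$. It gives $u\in K$ such that, for each $t>0$, one has $e+tu=s+tw$ with $s\in N_{\{y\}}$ and $w\in K$. Therefore
$$(1+t)\,f\Big(\frac{z+t\sigma(u)}{1+t},y\Big)\ge f(\sigma(s),y)+tf(\sigma(w),y)\ge ac+(1-a)m+t\inf_{K_a}f(\cdot,y).$$
So $h(\sigma(u),y)\ge ac+(1-a)m$, and Claim C gives $\underline v\ge ac+(1-a)m$. Let $a\uparrow1$ and $c\uparrow\overline v$. □

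We end with three examples. The first two show that determinacy depends on how the two sets interact. The third shows that the payoff hypothesis of [10] cannot be used alone for any further set $X$.

- Let $X=\{x\in\ell^2:\ \|x\|_2\le1,\ x_n\ge0\text{ for all }n\}$. Then $E_X$ is $\ell^2$ with an equivalent norm, so $X$ is Dini along $\mathbb N$. By Corollary 5, $(X,Y)$ is determined for every nonempty finite dimensional convex set $Y$, such as $[1,+\infty)$, and for the unit ball $Y$ of every separable Banach space. Yet bounded concave functions on $X$ can be discontinuous everywhere, as the indicator function of $X\setminus\ell^1$ shows.

  If $x'\preceq x$, then $x'_n\le Mx_n$ for some $M$ and all $n$, and the converse holds when $\|x\|_2<1$. Hence $X$ has no core point. A set without a core point is never Dini along itself, since the sets $C_x=\{x':x'\not\preceq x\}$ are nonempty, convex and nonincreasing, while $x\notin aC_x+(1-a)X$.

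  Thus, for $Y=[1,+\infty)$, the pair $(X,Y)$ is determined, whereas $(X,X)$ is not, and neither is $(Y,Y)$, by the second example of [10].

- Keep the same $X$, and let $Y$ be the closed unit ball of $\ell^1(\Gamma)$, with $\Gamma$ infinite. Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. Then
  $$(X,Y)\text{ is determined}\iff|\Gamma|<\operatorname{add}(\mathcal N).\tag{8}$$
  Since $E_Y$ is not reflexive, the pair is determined exactly when $Y$ is Dini along $X$. We show that this holds if and only if every family $(x^\gamma)_{\gamma\in\Gamma}$ in $X$ has an upper bound.

  Suppose that these bounds exist, and that $(C_x)$ and $a$ violate (1) in $Y$. Take a dense set $Y_0\subset Y$ of cardinality $|\Gamma|$. For each $y\in Y_0$, choose $x(y)$ with $y\notin aC_{x(y)}+(1-a)Y$, and let $x$ be an upper bound of these points. Then $aC_x+(1-a)Y$ misses $Y_0$, although it contains a ball of radius $1-a$. This is impossible.

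  Suppose instead that $(x^\gamma)$ has no upper bound. Put $C_x=\operatorname{conv}\{e_\gamma:x^\gamma\not\preceq x\}$, where the $e_\gamma$ are the unit vectors. These sets are nonempty and nonincreasing. Any $y\in Y$ has countable support, so some $x$ bounds the points $x^\gamma$ with $\gamma\in\operatorname{supp}y$. Then $\|y-\frac23s\|_1\ge\frac23$ for all $s\in C_x$, and (1) fails for $a=2/3$.

  A nonnegative summable sequence remains summable after multiplication by a suitable sequence tending to infinity. By the description of $\preceq$ above, a family in $X$ therefore has an upper bound exactly when one summable sequence eventually dominates the coordinatewise square of each member. Bartoszyński's theorem ([2], see [3, Section 2.3]) states that $\operatorname{add}(\mathcal N)$ is the least size of a family of nonnegative summable sequences that is not eventually dominated by a single summable sequence. This proves (8).

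  Now take $|\Gamma|=\aleph_1$. The pair is not determined under the continuum hypothesis. It is determined under Martin's axiom with $2^{\aleph_0}>\aleph_1$, which gives $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ [9]. So ZFC, if consistent, does not decide whether this pair is determined.

- Let $X$ be infinite dimensional, or finite dimensional and unbounded, and let $Y$ have at least two points. There is an affine function $\ell$ on $X$ with $\sup\ell=+\infty$. There is also a convex function $\psi:Y\to(0,+\infty)$ with infimum $0$. To obtain it, take a nonconstant affine function $m$ on $Y$. If $\sup m=+\infty$, let $\psi=e^{-m}$. Otherwise let $\psi=\sup m-m$ where this is positive, and $\psi=1$ elsewhere. The mapping
  $$f(x,y)=\min_{q\ge\psi(y)}\big(q\,\ell(x)+q^2\big)$$
  is concave in $x$ as an infimum of affine functions, and convex in $y$ by partial minimization. It satisfies $f(x,\cdot)\ge-\ell(x)^2/4$ for every $x$. Taking $q=\psi(y)$ gives $\underline v\le0$. Since $f(x,y)\ge\psi(y)\ell(x)$ whenever $\ell(x)\ge0$, we have $\overline v=+\infty$.

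**Remark 7.** *If both sets have core points, the interaction disappears: the pair is determined exactly when one of the sets satisfies the conditions of Proposition 3. For the unit balls of two Banach spaces, this means that one of the spaces is reflexive.*

**Remark 8.** *If neither $E_X$ nor $E_Y$ has a reflexive completion, then (R) fails for both sets, by the proof of Proposition 3. The first case of Step 5 applies, so the game (7), which has no value, is even Lipschitz for the pseudometrics $d$.*
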